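# Dynamical State Feedback for Linear Input Delay Systems: A Complete LMI Hierarchy for Dissipative Stabilization and Its Sharp Worst-Case $\mathcal L^2$-Gain Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feng, Zhang and Wei gave a sufficient bilinear condition for the dissipative stabilization of input delay systems by linear dynamical state feedback (LDSF). We replace it by a hierarchy of linear matrix inequalities (LMIs). We assume a stabilizable plant, an exponential-polynomial output kernel, and a quadratic supply rate that is concave in the output. The LMIs are feasible from some order on if and only if a stabilizing, strictly dissipative LDSF exists. If the supply rate is positive definite on the direct feedthrough, this happens whenever any finite-gain controller, even a nonlinear one, meets the constraint strictly. No condition on ranks or zeros is imposed. For the $\mathcal L^2$ gain, $d$ kernel functions chosen from the plant data give a certified gain within $O(\sqrt{\log d/d})$ of the optimum. The error is $O(\log d/d)$ if the feedthrough vanishes or has norm below the optimum. Two examples show that neither rate can be improved by any choice of $d$ kernels, even if the original bilinear problem is solved globally.**

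## I. Introduction

Predictor feedback stabilizes $\dot x(t)=Ax(t)+Bu(t-r)$ for every $r>0$ when $(A,B)$ is stabilizable [2]. Its dynamical version, which prescribes $\dot u$, also tolerates quadrature of the integral term [3]. Once disturbances are present, the question is what performance such controllers can guarantee.

Feng, Zhang and Wei [1] studied this question by expanding the kernel of an LDSF in $d$ functions and constructing a Krasovskiĭ functional (KF) from the same functions. Their main result [1, Th. 1] is a sufficient condition for stability and dissipativity. It is a bilinear matrix inequality (BMI), which they treat by a local iteration. It leaves open whether convex synthesis is possible without loss, whether LDSFs can match other controllers, and how many kernels are needed.

Exact $\mathcal H^\infty$ solutions are available for rational plants with input and output delays under regularity assumptions [4], [5]. Convergent approximations of operator Riccati equations are known when the control is penalized [6]. The problem in [1] is singular, since its control $\dot u$ is not penalized, and its output contains pointwise and distributed delays of both $x$ and $u$.

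Convex sufficient synthesis conditions have been derived from infinite-dimensional LMIs [7], dual KFs [8], slack variables [9] and integral quadratic constraints [10]. On the converse side, Bajodek, Seuret and Gouaisbaut [11] proved that the Bessel–Legendre LMIs of [12] become necessary at high order. That result concerns the stability of a given system with a pointwise delay.

This note answers the three questions for the plants and supply rates of [1].

- Theorem 1 gives a necessary and sufficient LMI hierarchy, with an explicit formula for the gains.
- Theorem 2 bounds its $\mathcal L^2$-gain error, allowing rank-deficient plants and zeros on the imaginary axis.
- Theorem 3 gives matching worst-case lower bounds for a class of KFs containing both the one used here and that of [1].

We use the Kronecker decomposition of [13], [1]. Treating projection remainders as an uncertainty around a finite-dimensional model follows [14], and the linearizing change of variables is the usual one for state feedback. The contributions are the converse theorem for synthesis and the two-sided rates.

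Section II formulates the problem. Section III states the synthesis theorem and its rate, and Section IV gives the examples. The main proofs are in the Appendix.

**Notation:** $\mathsf{Sy}(X)=X+X^\top$, $\otimes$ is the Kronecker product, and $*$ marks blocks fixed by symmetry. We write $|\cdot|$ for Euclidean and spectral norms, $|x|_S^2=x^*Sx$, and $\|\cdot\|$ for $\mathcal L^2$ norms. The Hardy spaces $\mathcal H^2,\mathcal H^\infty$ refer to the right half-plane, and transfer functions have real coefficients unless stated otherwise. Quadratic forms are extended to complex vectors as Hermitian forms. Relations in $t$ or $\omega$ hold almost everywhere.

## II. Problem Formulation

Let $x\in\mathbb R^n$, $u\in\mathbb R^p$, $w\in\mathbb R^q$, $z\in\mathbb R^m$, and $\chi=(x,u)\in\mathbb R^\nu$ with $\nu=n+p$. The plant of [1] is

$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t-r)+D_1w(t),\qquad \dot u(t)=v(t)+D_2w(t),\\
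z(t)&=C_1\chi(t)+C_2\chi(t-r)+\int_{-r}^0\widetilde C_3(\tau)\chi(t+\tau)d\tau+D_3w(t).
\end{aligned}\tag{1}
$$

The supply rate is

$$
\mathsf s(z,w)=z^\top\widetilde J^\top J_1^{-1}\widetilde Jz+2z^\top J_2w+w^\top J_3w,\qquad J_1\prec0.\tag{2}
$$

It covers passivity, sector constraints, and the $\mathcal L^2$-gain supply $\mathsf s_\gamma=\gamma|w|^2-\gamma^{-1}|z|^2$. The last corresponds to $J_1=-\gamma I$, $\widetilde J=I$, $J_2=0$, $J_3=\gamma I$.

An LDSF is a control law

$$
v(t)=K_1\chi(t)+K_2\chi(t-r)+\int_{-r}^0\widetilde K_3(\tau)\chi(t+\tau)d\tau\tag{3}
$$

with a continuous kernel. We write $\chi_t(\tau)=\chi(t+\tau)$.

*Assumption 1:* The pair $(A,B)$ is stabilizable. The entries of $\widetilde C_3$ are exponential polynomials, that is, solutions of homogeneous linear differential equations with constant coefficients.

Both conditions are also imposed in [1], and they are in force throughout.

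### A. Responses Generated by the Predictor

Fix $K$ such that $A_K=A+BK$ is Hurwitz, and define

$$
\Psi_0=\begin{bmatrix}e^{-rs}(sI-A_K)^{-1}e^{Ar}+\int_0^re^{(A-sI)t}dt\\K(sI-A_K)^{-1}e^{Ar}\end{bmatrix},\qquad
\Psi_1=\begin{bmatrix}e^{-rs}(sI-A_K)^{-1}B\\I+K(sI-A_K)^{-1}B\end{bmatrix}.
$$

Then $\Psi_0,s\Psi_0,\Psi_1\in\mathcal H^\infty$, and multiplication gives

$$
\begin{bmatrix}sI-A&-e^{-rs}B\end{bmatrix}\begin{bmatrix}\Psi_0&\Psi_1\end{bmatrix}=\begin{bmatrix}I&0\end{bmatrix}.\tag{4}
$$

We call $\Psi=\Psi_0D_1+\Psi_1Q$, with $Q\in\mathcal H^\infty$, a *response*. By (4), $\chi=\Psi w$ satisfies the $x$-equation. Its output is $z=(D_3+T_0+GQ)w$, where

$$
\mathcal C(s)=C_1+C_2e^{-rs}+\int_{-r}^0\widetilde C_3(\tau)e^{s\tau}d\tau,\qquad T_0=\mathcal C\Psi_0D_1,\qquad G=\mathcal C\Psi_1.\tag{5}
$$

Note that $sT_0\in\mathcal H^\infty$.

### B. Weighted Kernel Spaces

Fix any $\alpha>0$ and put $\mu=e^{-\alpha r}$. A finite-dimensional real space $\mathcal F$ of smooth functions is *admissible* if it is closed under differentiation and contains the entries of $e^{-\alpha\tau}\widetilde C_3(\tau)$. Let $\mathcal F_0$ be the smallest such space.

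For admissible $\mathcal F$ of dimension $d$, choose a column $f$ of basis functions with

$$
\int_{-r}^0e^{\alpha\tau}ff^\top d\tau=I_d,\qquad f'=Mf.
$$

Set $a=f(0)$, $b=f(-r)$ and $F(\tau)=e^{\alpha\tau}f(\tau)\otimes I_\nu$. Integrating the derivative of $e^{\alpha\tau}ff^\top$ gives

$$
M+M^\top+\alpha I=aa^\top-\mu bb^\top.\tag{6}
$$

Hence $M_0=-(M+\alpha I+\mu bb^\top)$ satisfies $\mathsf{Sy}(M_0)\preceq-\alpha I$ and is Hurwitz.

Moreover, $\widetilde C_3=C_3F$ for a constant matrix $C_3$ with $C_3C_3^\top=\int_{-r}^0 e^{-\alpha\tau}\widetilde C_3\widetilde C_3^\top d\tau$. Thus $|C_3|$ does not depend on $\mathcal F$.

### C. Residual Form of the System

Define

$$
\xi=\int_{-r}^0F(\tau)\chi_t(\tau)d\tau,\qquad \eta=(\chi,\xi),\qquad y=\chi(t-r),
$$

$$
e_0=\chi-(a^\top\otimes I)\xi,\qquad e_r=y-(b^\top\otimes I)\xi.
$$

The residuals $e_0,e_r$ are the endpoint errors of the weighted projection of $\chi_t$ onto $\mathcal F^\nu$. Integration by parts yields

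$$
\dot\xi=a\otimes\chi-\mu b\otimes y-((M+\alpha I)\otimes I)\xi.\tag{7}
$$

Put $A_0=\left[\begin{smallmatrix}A&0\\0&0\end{smallmatrix}\right]$, $A_1=\left[\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right]$, $B_0=\left[\begin{smallmatrix}0\\I_p\end{smallmatrix}\right]$ and $D=\left[\begin{smallmatrix}D_1\\D_2\end{smallmatrix}\right]$. Every solution of (1) satisfies

$$
\dot\eta=\mathbf A\eta+\mathbf Bv+\mathbf B_re_r+\mathbf Dw,\qquad z=\mathbf C\eta+C_2e_r+D_3w,\qquad e_0=\mathbf C_0\eta,\tag{8}
$$

where

$$
\mathbf A=\begin{bmatrix}A_0&A_1(b^\top\otimes I)\\a\otimes I&M_0\otimes I\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\mathbf B_r=\begin{bmatrix}A_1\\-\mu b\otimes I\end{bmatrix},\quad
\mathbf D=\begin{bmatrix}D\\0\end{bmatrix},
$$

$$
\mathbf C=\begin{bmatrix}C_1&C_3+C_2(b^\top\otimes I)\end{bmatrix},\qquad
\mathbf C_0=\begin{bmatrix}I&-a^\top\otimes I\end{bmatrix}.
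$$

*Lemma 1:* For $S\succ0$, the quantity $\mathcal T_S=\int_{-r}^0e^{\alpha\tau}|\chi_t(\tau)|_S^2d\tau-|\xi|^2_{I\otimes S}$ is nonnegative and satisfies

$$
\dot{\mathcal T}_S=|e_0|_S^2-\mu|e_r|_S^2-\alpha\mathcal T_S.
$$

*Proof:* Replacing $\chi$ by $S^{1/2}\chi$, we may take $S=I$. Nonnegativity is Bessel's inequality. By (6) and (7),

$$
2\operatorname{Re}\xi^*\dot\xi=|\chi|^2-\mu|y|^2-\alpha|\xi|^2-|e_0|^2+\mu|e_r|^2.\tag{9}
$$

The integral in $\mathcal T_S$ has derivative $|\chi|^2-\mu|y|^2-\alpha\int e^{\alpha\tau}|\chi_t|^2d\tau$. Subtracting (9) proves the claim. ■

## III. Convex Synthesis of Dissipative Feedback

*Definition 1:* An LDSF *solves the problem* if the closed loop is exponentially stable for $w=0$ and is strictly dissipative. The latter means that there are $\delta>0$ and a continuous functional $V\ge0$, absolutely continuous along solutions, with $V(0)=0$ and $\frac d{dt}V(\chi_t)\le\mathsf s(z,w)-\delta|w|^2$.

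Since its inequalities are strict, [1, Th. 1] certifies this property; see [1, (34a), (35)]. We compare it with a requirement that imposes no structure on the controller.

*Definition 2:* The supply rate is *attainable* if the following two conditions hold.

1. $\mathsf s(D_3w,w)>0$ for every vector $w\ne0$.
2. There are $c,\delta>0$ such that each $w\in\mathcal L^2[0,\infty)$ admits an input $u\in\mathcal L^2[0,\infty)$ for which the $x$- and $z$-equations of (1), with zero initial history, give

$$
\|\chi\|\le c\|w\|,\qquad\int_0^\infty\mathsf s(z,w)dt\ge\delta\|w\|^2.\tag{10}
$$

The map from $w$ to $u$ may be nonlinear and time-varying, and may use future values of $w$.

*Theorem 1:* Let Assumption 1 hold and let $\alpha>0$.

**(a)** Let $\mathcal F$ be admissible. Suppose that $X=X^\top\succ0$, $Z=Z^\top$ and $Y$ satisfy

$$
\begin{bmatrix}
\mathsf{Sy}(\mathbf AX+\mathbf BY)&\mathbf B_rZ&\mathbf D-X\mathbf C^\top J_2&X\mathbf C^\top\widetilde J^\top&X\mathbf C_0^\top\\
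*&-\mu Z&-ZC_2^\top J_2&ZC_2^\top\widetilde J^\top&0\\
*&*&-J_3-\mathsf{Sy}(D_3^\top J_2)&D_3^\top\widetilde J^\top&0\\
*&*&*&J_1&0\\
*&*&*&*&-Z
\end{bmatrix}\prec0.\tag{11}
$$

Then the LDSF with $[K_1\ \ K_3]=YX^{-1}$, $K_2=0$ and $\widetilde K_3=K_3F$ solves the problem, with the KF

$$
V=\eta^\top X^{-1}\eta+\mathcal T_{Z^{-1}}.\tag{12}
$$

**(b)** The following statements are equivalent, where feasibility of (11) includes $X\succ0$.

- (i) The supply rate is attainable.
- (ii) Some LDSF solves the problem.
- (iii) Inequality (11) is feasible for some admissible $\mathcal F$.
- (iv) There is $N_0$ such that (11) is feasible for every admissible $\mathcal F$ containing the polynomials of degree less than $N_0$.

The proof is given in Appendix B.

*Remark 1:* Every instance certified by [1, Th. 1], with any kernels, is therefore solved by (11) at a finite order. We do not claim that the same order suffices. Both conditions have $O(d^2\nu^2)$ unknowns, but (11) needs no initial controller and no search over $\alpha$.

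*Remark 2:* Condition (i) does not involve $D_2$, so a disturbance entering the controller does not affect solvability. The theorem also shows that the gain $K_2$ is never needed for solvability.

### A. Rate of Convergence for the $\mathcal L^2$ Gain

Let $\gamma_*$ be the infimum of those $\gamma>0$ for which $\mathsf s_\gamma$ is attainable. Then $|D_3|\le\gamma_*<\infty$, the upper bound following from the response with $Q=0$.

Let $\gamma(\mathcal F)$ be the infimum of $\gamma$ subject to (11) for $\mathsf s_\gamma$. Since (11) is affine in $\gamma$, this is a single semidefinite program. By Theorem 1, $\gamma(\mathcal F)\ge\gamma_*$, and $\gamma(\mathcal F)\to\gamma_*$ as polynomials are added to $\mathcal F_0$.

To obtain a rate, we must control the effort needed near the zeros of $G$. A *quasi-polynomial* will mean a real polynomial in $s$ and $e^{-rs}$.

*Lemma 2:* There are a nonzero quasi-polynomial $g$, an entire matrix function $E$, an integer $\kappa\ge0$ and $c>0$ such that $GE=G$, $E/(s+1)^\kappa\in\mathcal H^\infty$, and

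$$
|g(j\omega)|\,|E(j\omega)\zeta|\le c(1+|\omega|)^\kappa|G(j\omega)\zeta|\qquad(\zeta\in\mathbb C^p).\tag{13}
$$

*Proof:* The ring $\mathcal E$ of entire functions in $\mathbb R(s)[e^{-rs}]$ is a Bézout domain [15, Ch. 3]. By Assumption 1, $\widehat G=\det(sI-A_K)G$ has entries in $\mathcal E$.

The module $\widehat G\mathcal E^p$ is finitely generated and torsion-free, hence free. The surjection $\widehat G:\mathcal E^p\to\widehat G\mathcal E^p$ therefore has a linear right inverse. Let $E\in\mathcal E^{p\times p}$ be $\widehat G$ followed by this right inverse. Then $\widehat GE=\widehat G$ and $\ker\widehat G\subset\ker E$.

The inclusion persists over the fraction field, so the rows of $E$ lie in the row space of $\widehat G$ over that field. Clearing denominators gives $gE=Y_1\widehat G$ with quasi-polynomial $g\ne0$ and $Y_1$. All elements of $\mathcal E$ grow at most polynomially in $\operatorname{Re}s\ge0$, which gives the bounds. ■

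Fix such a pair $(g,E)$. For $N\ge2$, let $\Lambda_N$ list the zeros of $g$ in $|\operatorname{Re}s|\le1$, $|\operatorname{Im}s|\le N+1$, with multiplicity. Define

$$
\pi_N(s)=s^{\lceil2e^2r(N+1)\rceil}\prod_{\lambda\in\Lambda_N}(s-\lambda),\qquad
\mathcal F_N=\mathcal F_0+\ker\pi_N(d/d\tau).\tag{14}
$$

*Theorem 2:* Let Assumption 1 hold. The dimension $d$ of $\mathcal F_N$ lies between two positive multiples of $N$. There is a constant $c$, independent of $N$, such that for all large $N$,

$$
0\le\gamma(\mathcal F_N)-\gamma_*\le c\sqrt{\frac{\log d}{d}}.
$$

If $|D_3|<\gamma_*$ or $D_3=0$, then for all large $N$,

$$
0\le\gamma(\mathcal F_N)-\gamma_*\le c\,\frac{\log d}{d}.
$$

The proof is given in Appendix C.

*Remark 3:* If $|G(j\omega)\zeta|\ge c(1+|\omega|)^{-\kappa}|\zeta|$ for some $c>0$ and $\kappa$, one may take $E=I$ and $g=1$. Then only polynomials are added to $\mathcal F_0$.

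## IV. Examples and Sharpness of the Rates

Take $r=1$, $D_2=0$ and $\theta\in\{0,1\}$, and consider

$$
\begin{aligned}
\dot x(t)&=x(t)+u_1(t-1)+\frac{1+\theta}{\sinh1}\,w(t),\\
z_1(t)&=\int_{-1}^0e^\tau u_1(t+\tau)d\tau+\theta w(t),\qquad z_2(t)=u_1(t-1)-u_2(t).
\end{aligned}\tag{15}
$$

We allow every nonnegative functional of the form

$$
V(\phi)=\eta_\phi^\top P\eta_\phi+\int_{-1}^0\phi^\top W\phi\,d\tau,\qquad
\eta_\phi=\Big(\phi(0),\int_{-1}^0\mathsf f\otimes\phi\,d\tau\Big).\tag{16}
$$

Here $P$ is symmetric, $\mathsf f$ is any $C^1$ function with $d$ components, and $W(\tau)\succ0$ is $C^1$ and nondecreasing. The KF of [1, (29)] has this form with $W=S+(\tau+1)U$. So does (12), with $W=e^{\alpha\tau}Z^{-1}$.

*Theorem 3:* For (15), $\gamma_*=1$. There are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let an LDSF exponentially stabilize (15), and let a nonnegative functional (16) satisfy $\dot V\le\mathsf s_\gamma$ along all closed-loop solutions. Then

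$$
\gamma\ge1+c\sqrt{\frac{\log d}{d}}\quad\text{if }\theta=1,\qquad\qquad
\gamma\ge1+c\,\frac{\log d}{d}\quad\text{if }\theta=0.
$$

The proof is given in Appendix D.

With $K=[-2\ \ 0]^\top$ and $G_0(s)=(1-e^{-(s+1)})/(s+1)$, these plants have

$$
G=\begin{bmatrix}G_0&0\\e^{-s}&-1\end{bmatrix}\begin{bmatrix}\frac{s-1}{s+1}&0\\0&1\end{bmatrix},
$$

so Remark 3 applies. Certifying the gain $1+\varepsilon$ with (16) thus takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ kernels when $\theta=1$, and $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ when $\theta=0$. The LMI (11) attains these orders by adding polynomials to $\mathcal F_0$. Optimizing the kernels and solving the BMI of [1] globally cannot improve them.

## V. Conclusion and Open Questions

The strict dissipative stabilization problem of [1] is solvable exactly when an explicit LMI is feasible at a finite order. For the $\mathcal L^2$ gain, the LMI converges at the best worst-case rate available to functionals of the form (16).

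We have not proved a rate for general supply rates such as passivity. Also, the lower bounds concern the gain certified by (16), which may exceed the true gain of the controller. Whether another finite parameterization of the KF converges faster on all these plants remains open.

## Appendix

### A. Three Auxiliary Lemmas

We use the following classical facts.

- **Factorization** [16]. A bounded Hermitian matrix function $\Pi(j\omega)\succeq\epsilon I$, $\epsilon>0$, equals $O^*O$ with $O,O^{-1}\in\mathcal H^\infty$.
- **Nehari–Page theorem** [17]. If a bounded matrix function $\Upsilon$ satisfies $\operatorname{dist}(\Upsilon w,\mathcal H^2)\le\|w\|$ for all $w\in\mathcal H^2$, then $\|\Upsilon-Q\|_\infty\le1$ for some $Q\in\mathcal H^\infty$.
- **KYP lemma** [18]. For a finite-dimensional system with Hurwitz state matrix, a strict quadratic frequency inequality on $\mathbb R\cup\{\infty\}$ is equivalent to the corresponding strict dissipation inequality with a symmetric storage matrix.

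Put $L=(-J_1)^{-1/2}\widetilde J$, $\Gamma=J_2^\top-D_3^\top L^\top L$ and $R=J_3+\mathsf{Sy}(D_3^\top J_2)-D_3^\top L^\top LD_3$. Then $\mathsf s((D_3+T)w,w)=w^*\Phi(T)w$, where

$$
\Phi(T)=R+\Gamma T+T^*\Gamma^\top-T^*L^\top LT.\tag{17}
$$

The first condition of Definition 2 says that $R\succ0$. The map $\Phi$ is concave. By the Poisson formula, if $T\in\mathcal H^\infty$ satisfies $\Phi(T)\succeq\delta I$ on the axis, it does so in the whole right half-plane.

The first lemma is a version of the principle that nonlinear controllers offer no advantage in $\mathcal H^\infty$ control [19].

*Lemma 3:* If the supply rate is attainable, then $\Phi(T_0+GQ)\succeq\epsilon I$ for some $Q\in\mathcal H^\infty$ and $\epsilon>0$.

*Proof:* For a trajectory in (10), let $x_p=e^{Ar}x+\int_{-r}^0e^{-A\tau}Bu(t+\tau)d\tau$ and $\zeta=u-Kx_p$. Then $\|\zeta\|\le c'\|w\|$ and

$$
\dot x_p=A_Kx_p+B\zeta+e^{Ar}D_1w.
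$$

Together with (4), this gives $\chi=\Psi_0D_1w+\Psi_1\zeta$ in the Laplace domain. Hence, for small $\epsilon>0$, every $w\in\mathcal H^2$ admits $\zeta\in\mathcal H^2$ with

$$
\mathcal J(w,\zeta):=\int_0^\infty\mathsf s\,dt-\epsilon\|\zeta\|^2-\epsilon\|w\|^2\ge\epsilon\|w\|^2.
$$

This extends to complex signals by taking real and imaginary parts.

Factor $G^*L^\top LG+\epsilon I=O^*O$. Completing the square at each frequency gives

$$
\mathcal J=\langle w,\Pi w\rangle-\|O\zeta-\Upsilon w\|^2
$$

with bounded matrix functions $\Pi=\Pi^*$ and $\Upsilon$. Thus $\langle w,\Pi w\rangle\ge\epsilon\|w\|^2$ on $\mathcal H^2$. By time shifts and density this holds on all of $\mathcal L^2$, so $\Pi\succeq\epsilon I$.

Factor $\Pi=O_1^*O_1$. Then $\operatorname{dist}(\Upsilon O_1^{-1}w,\mathcal H^2)\le\|w\|$ for all $w\in\mathcal H^2$. Choose a possibly complex $Q_1\in\mathcal H^\infty$ with $\|\Upsilon O_1^{-1}-Q_1\|_\infty\le1$.

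For $Q=O^{-1}Q_1O_1$ and $\zeta=Qw$, the frequency integrand of $\mathcal J$ is nonnegative, which is the required bound. By concavity, we may average $Q(s)$ with $\overline{Q(\bar s)}$ to make it real. ■

The next lemma inserts a filter without violating the supply inequality. It uses a matrix Möbius map of the kind familiar from loop shifting [20].

*Lemma 4:* Let $R\succ0$, let $T\in\mathcal H^\infty$ satisfy $\Phi(T)\succeq\delta I$ with $\delta>0$, and let $\varphi\in\mathcal H^\infty$ be scalar with $\|\varphi\|_\infty\le1$. Then

$$
\Theta_0=\big(I+(1-\varphi)R^{-1}\Gamma T\big)^{-1}
$$

belongs to $\mathcal H^\infty$, with a bound independent of $\varphi$. The function $\Theta=\varphi\Theta_0$ satisfies

$$
\Phi(T\Theta)\succeq\delta\Theta_0^*\Theta_0,\qquad I-\Theta=(1-\varphi)(I+R^{-1}\Gamma T\Theta).\tag{18}
$$

*Proof:* First regard $T$ and $\varphi$ as constants. We have

$$
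\mathsf s(\zeta+D_3w,w)=|w+R^{-1}\Gamma\zeta|_R^2-\zeta^*(L^\top L+\Gamma^\top R^{-1}\Gamma)\zeta.
$$

Given $w_0$, take $w=w_0+(1-\varphi)R^{-1}\Gamma Tw_0$ and $\zeta=\varphi Tw_0$. The first term does not depend on $\varphi$, and the subtracted term is proportional to $|\varphi|^2$. Comparison with $\varphi=1$ gives

$$
\mathsf s(\zeta+D_3w,w)\ge\delta|w_0|^2.
$$

If $w=0$, the left side is nonpositive, so $w_0=0$. This proves invertibility and the inequality in (18).

The pairs with $|\varphi|\le1$, $\Phi(T)\succeq\delta I$ and $|T|$ at most a fixed bound form a compact set. The inverse is therefore uniformly bounded, and this applies at every point of the right half-plane. Finally, multiply $\Theta_0+(1-\varphi)R^{-1}\Gamma T\Theta_0=I$ by $\varphi$ to obtain the identity in (18). ■

We measure how well $\mathcal F$ reproduces the frequency $\omega$ by

$$
\varrho(\omega)=\min_{h\in\mathcal F+j\mathcal F}\Big(|1-h(0)|+\|h'-j\omega h\|_{\mathcal L^2[-r,0]}\Big).
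$$

Taking $h=0$ shows that $\varrho\le1$.

*Lemma 5:* There is $c_0>0$, depending only on the plant, $K$ and $\alpha$, with the following property. Let $\mathcal F$ be admissible, let $0<\varepsilon\le1$, and let $\Psi$ be a response with $s\Psi\in\mathcal H^\infty$. Suppose that on the imaginary axis

$$
\mathsf s\big((D_3+\mathcal C\Psi)w+\zeta,w\big)\ge\varepsilon|w|^2-|\zeta|^2/\varepsilon\quad\text{for all }w,\zeta,\tag{19}
$$

$$
\varrho(\omega)\Big(|\Psi(j\omega)|+\frac1{1+|\omega|}\Big)\le c_0\varepsilon.\tag{20}
$$

Then (11) is feasible.

*Proof:* We construct a stable response of (8) in which $e_r$ is a free input, and then reduce it to a static gain.

*Step 1: the residual energy.* Define the $\mathcal H^\infty$ functions

$$
y_0=e^{-rs},\quad\xi_0=\int_{-r}^0e^{(\alpha+s)\tau}f(\tau)d\tau,\quad\xi_1=-\mu(sI-M_0)^{-1}b,\quad y_1=1+b^\top\xi_1.
$$

For any $\chi,\beta\in\mathbb C^\nu$, the vectors

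$$
y=y_0\chi+y_1\beta,\qquad \xi=\xi_0\otimes\chi+\xi_1\otimes\beta
$$

satisfy the transformed equation (7), and $e_r=\beta+(y_0-b^\top\xi_0)\chi$.

Put $\mathfrak n^2=(\mu|y_1|^2+\alpha|\xi_1|^2)|\beta|^2$. At $s=j\omega$ the left side of (9) vanishes, so

$$
\mu|e_r|^2-|e_0|^2=\mathfrak n^2+2\operatorname{Re}\big[(\mu\bar y_0y_1+\alpha\xi_0^*\xi_1)\chi^*\beta\big]-(1-\mu-\alpha|\xi_0|^2)|\chi|^2.
$$

Let $h=\mathbf h^\top f$ attain $\varrho=\varrho(\omega)$. Variation of constants gives $|e^{j\omega\tau}-h(\tau)|\le(1+\sqrt r)\varrho$ on $[-r,0]$.

The vector $\xi_0$ lists the coordinates of the weighted projection of $e^{j\omega\tau}$. Thus $1-\mu-\alpha|\xi_0|^2$ is $\alpha$ times the squared projection error, and is $O(\varrho^2)$. Multiplying $(j\omega I+M+\alpha I)\xi_1+\mu by_1=0$ by $\mathbf h^*$ gives

$$
\mu\bar y_0y_1+\alpha\xi_0^*\xi_1=\mu\overline{(y_0-h(-r))}\,y_1+\alpha(\xi_0-\mathbf h)^*\xi_1-\big((M^\top-j\omega I)\mathbf h\big)^*\xi_1.
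$$

Here $(M^\top-j\omega I)\mathbf h$ lists the coordinates of $h'-j\omega h$. All three coefficients on the right are therefore $O(\varrho)$. Young's inequality yields

$$
\mu|e_r|^2-|e_0|^2\ge\tfrac12\mathfrak n^2-c_1\varrho^2|\chi|^2,\tag{21}
$$

where $c_1$ depends only on $r$ and $\alpha$.

*Step 2: a response of (8).* Let $\Psi_2=\Psi_0[0\ \ B]$, and for $\vartheta\in[0,1]$ take $\chi=\Psi w+\vartheta\Psi_2y_1\beta$. Since $(1+|\omega|)|\Psi_2(j\omega)|$ is bounded, (20) and (21) give, for small $c_0$,

$$
\mu|e_r|^2-|e_0|^2\ge\tfrac14\mathfrak n^2-2c_1c_0^2\varepsilon^2|w|^2.\tag{22}
$$

The identity $y_1-b^\top\xi_1=1$ shows that $\mathfrak n\ge c_{\mathcal F}|\beta|$ for some $c_{\mathcal F}>0$ independent of $\omega$.

For $w=0$ we have $e_r=(I+\vartheta\Omega)\beta$, where $\Omega=(y_0-b^\top\xi_0)y_1\Psi_2\in\mathcal H^\infty$. By (22), $I+\vartheta\Omega$ is bounded below on the axis, uniformly in $\vartheta$. Its inverse thus has a uniform norm bound whenever it lies in $\mathcal H^\infty$. Neumann series, applied in steps of fixed length from $\vartheta=0$, give $(I+\Omega)^{-1}\in\mathcal H^\infty$.

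Set $\vartheta=1$. The change of inputs $(\beta,w)\mapsto(e_r,w)$ is then invertible over $\mathcal H^\infty$. By (4), the $x$-row of (8) holds. The $u$-row holds with $v=su-D_2w$, which is stable because $s\Psi,s\Psi_2\in\mathcal H^\infty$.

The output is $z=(D_3+\mathcal C\Psi)w+\zeta$, where $\zeta=C_2y_1\beta+C_3(\xi_1\otimes\beta)$. We have $|\zeta|\le c_2\mathfrak n$, with $c_2\ge1$ independent of $\mathcal F$. Take $\sigma=8c_2^2/\varepsilon$ and require $32c_1c_2^2c_0^2\le1$. Then (19) and (22) give

$$
\widehat{\mathsf s}:=\mathsf s(z,w)+\sigma(\mu|e_r|^2-|e_0|^2)\ge\frac\varepsilon2|w|^2+\frac{c_2^2}{\varepsilon}\mathfrak n^2\ge\delta(|e_r|^2+|w|^2)
$$

for some $\delta>0$.

Let $H_\eta,H_v\in\mathcal H^\infty$ be the resulting maps from $(e_r,w)$ to $\eta,v$, and put $\widehat D=[\mathbf B_r\ \ \mathbf D]$. As a form in $\eta$ and $(e_r,w)$, $\widehat{\mathsf s}$ is concave in $\eta$. It defines a function $\widehat\Phi$ of the type (17), with coefficients $\widehat R,\widehat\Gamma,\widehat L$. We have proved

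$$
sH_\eta=\mathbf AH_\eta+\mathbf BH_v+\widehat D,\qquad\widehat\Phi(H_\eta)\succeq\delta I.\tag{23}
$$

Letting $\omega\to\infty$ gives $\widehat R\succ0$.

*Step 3: stabilizability of $(\mathbf A,\mathbf B)$.* Let a row vector $\ell=(\ell_\chi,\ell_\xi)$ satisfy $\ell\mathbf A=\lambda\ell$ and $\ell\mathbf B=0$, with $\operatorname{Re}\lambda\ge0$. By (23), $(s-\lambda)\ell H_\eta=\ell\widehat D$. Since $H_\eta$ is bounded, $\ell\widehat D=0$, and in particular $\ell\mathbf B_r=0$.

For $k(\tau)=\ell_\xi F(\tau)$, these relations read

$$
k(-r)=\ell_\chi A_1,\qquad k'=-\lambda k,\qquad k(0)=\ell_\chi(\lambda I-A_0).
$$

Hence $\ell_\chi(\lambda I-A_0-e^{-\lambda r}A_1)=0$. Since $\ell_\chi=(\ell_x,0)$, we get $\ell_xA=\lambda\ell_x$ and $\ell_xB=0$. Stabilizability of $(A,B)$ gives $\ell_x=0$. Then $k=0$, and so $\ell=0$.

*Step 4: reduction to a static gain.* This is the classical equivalence of dynamic and static state feedback [21], which we verify in the present setting. Choose $\mathbf K_0$ with $\mathbf A_{\rm s}=\mathbf A+\mathbf B\mathbf K_0$ Hurwitz. Then

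$$
H_\eta=(sI-\mathbf A_{\rm s})^{-1}(\widehat D+\mathbf B\widehat Q),\qquad\widehat Q=H_v-\mathbf K_0H_\eta\in\mathcal H^\infty.
$$

Pass to the unit disc by the Cayley transform. Radial dilation of $H_\eta$ preserves the inequality in (23), by concavity. The resolvent is continuous on the closed disc, so dilating only $\widehat Q$, with radius close to one, retains a positive margin. The dilated $\widehat Q$ is a uniform limit of its Taylor polynomials. After decreasing $\delta$, we may therefore assume $\widehat Q=D_c+C_c(sI-A_c)^{-1}B_c$ with $A_c$ Hurwitz.

Apply the KYP lemma to this cascade. Its storage matrix $P_c$ is positive definite, because the cascade is stable and $\widehat{\mathsf s}\le0$ for zero input. Let $\left[\begin{smallmatrix}X\\X_c\end{smallmatrix}\right]$ be the first block column of $P_c^{-1}$, so that $X\succ0$. Take the Schur complement with respect to $\widehat R$, apply congruence by $P_c^{-1}$, and keep the leading block:

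$$
\mathsf{Sy}(\mathbf A_{\rm s}X+\mathbf BC_cX_c)+X\widehat L^\top\widehat LX+(\Delta+\mathbf BD_c)\widehat R^{-1}(\Delta+\mathbf BD_c)^\top\prec0,
$$

where $\Delta=\widehat D-X\widehat\Gamma^\top$. With $Y=\mathbf K_0X+C_cX_c+D_c\widehat R^{-1}(\Delta+\frac12\mathbf BD_c)^\top$, this becomes

$$
\mathsf{Sy}(\mathbf AX+\mathbf BY)+X\widehat L^\top\widehat LX+\Delta\widehat R^{-1}\Delta^\top\prec0.
$$

Together with $\widehat R\succ0$, it is the Schur complement form of (11) for $Z=\sigma^{-1}I$. ■

### B. Proof of Theorem 1

**(a)** Inequality (11) implies $Z\succ0$. Put $S=Z^{-1}$. Eliminate the last two blocks by a Schur complement, and apply congruence by $\operatorname{diag}(X^{-1},S,I)$. For $v=YX^{-1}\eta$ and some $\epsilon>0$, this gives

$$
2\eta^\top X^{-1}\dot\eta+|e_0|_S^2-\mu|e_r|_S^2-\mathsf s(z,w)\le-\epsilon(|\eta|^2+|w|^2).
$$

By Lemma 1, the KF (12) satisfies $\dot V\le\mathsf s-\epsilon|w|^2-\epsilon'V$ for some $\epsilon'>0$. It lies between positive multiples of $|\chi(t)|^2$ and $\sup_\tau|\chi_t(\tau)|^2$. Since $\mathsf s(z,0)\le0$, exponential stability and strict dissipativity follow.

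**(b)** The implication (iv)⇒(iii) is immediate, and (iii)⇒(ii) is part (a).

Assume (ii). Exponential stability gives a finite gain from $w$ to $\chi$, and integration of the dissipation inequality gives (10). The closed-loop transfer function $D_3+T$ therefore satisfies $\Phi(T)\succeq\delta I$. Since the closed loop is retarded, $T(j\omega)\to0$ as $\omega\to\infty$. Hence $R\succ0$, and (i) holds.

Assume (i). By Lemma 3, there are $T=T_0+GQ$ and $\delta>0$ with $\Phi(T)\succeq3\delta I$ and $R\succeq3\delta I$. Apply Lemma 4 to the supply $\mathsf s-2\delta|w|^2$, with $\varphi=1/(1+\rho s)$ and $\rho>0$. It gives $\Phi(T\Theta)\succeq2\delta I$, with $T\Theta$ bounded uniformly in $\rho$.

The response $\Psi=\Psi_0D_1+\Psi_1Q\Theta$ satisfies $s\Psi\in\mathcal H^\infty$ and

$$
\mathcal C\Psi=T\Theta+T_0(I-\Theta).\tag{24}
$$

The last term is $O(\rho)$ in $\mathcal H^\infty$, by (18), the bound $|1-\varphi(j\omega)|\le\rho|\omega|$, and $sT_0\in\mathcal H^\infty$. Fix $\rho$ so small that $\Phi(\mathcal C\Psi)\succeq\delta I$. Young's inequality then gives (19) for some $\varepsilon\in(0,1]$.

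If $\mathcal F$ contains the polynomials of degree less than $N$, the Taylor polynomial of $e^{j\omega\tau}$ gives

$$
\varrho(\omega)\le\min\Big\{1,\ \frac{r^{N-1/2}|\omega|^N}{(N-1)!}\Big\}.
$$

Since $|\Psi(j\omega)|=O(1/(1+|\omega|))$, condition (20) holds for all large $N$, uniformly over such spaces. Lemma 5 gives (iv). ■

### C. Proof of Theorem 2

We write $\lesssim$ for bounds whose constants depend only on the plant, $K$, $\alpha$ and the data of Lemma 2.

*Step 1: zeros of $g$.* We claim that the number of zeros of $g$ in $|s-j\omega|\le2$ is bounded uniformly in $\omega$, and that

$$
\prod_{g(\lambda)=0,\ |\lambda-j\omega|\le1}|j\omega-\lambda|\lesssim\min\{1,|g(j\omega)|\}.\tag{25}
$$

The translates $g(j\omega+\cdot)$ lie in a fixed finite-dimensional space spanned by functions $s^ie^{-krs}$. Their norms are bounded below, because a leading coefficient has constant nonzero modulus. It therefore suffices to prove uniform bounds at $\omega=0$ for functions of unit norm in this space.

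Any sequence of such functions has a subsequence $g_i$ converging locally uniformly to some $g_\infty\ne0$. By Hurwitz's theorem, the zero counts stay bounded along it. Choose a disc of radius less than one around $0$ in which $g_\infty$ has no zero other than possibly $0$. Divide $g_i$ by the monic polynomial formed from its zeros in that disc. The quotients converge to a function that is nonzero at $0$. The remaining factors in (25) are at most one. Thus neither bound can fail along a sequence, which proves the claim.

It follows that $\Lambda_N$ has $O(N)$ elements, which proves the assertion about $d$. Since the logarithm is locally integrable, (25) also gives

$$
\int_k^{k+1}\log^+\frac1{|g(j\omega)|}\,d\omega\lesssim1\qquad(k\in\mathbb Z).\tag{26}
$$

*Step 2: low frequencies.* Let $k=\deg\pi_N$. Let $\psi$ solve $\pi_N(d/d\tau)\psi=0$ with $\psi^{(k-1)}(0)=1$ and all lower derivatives zero at $0$. It is a convolution of $k$ exponentials whose exponents have real parts in $[-1,1]$. Hence $|\psi|\le e^rr^{k-1}/(k-1)!$ on $[-r,0]$.

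Obtain $h$ by applying the polynomial $(\pi_N(s)-\pi_N(j\omega))/(s-j\omega)$, with $s=d/d\tau$, to $\psi$. Then $h\in\mathcal F_N+j\mathcal F_N$, $h(0)=1$, and $h'-j\omega h=-\pi_N(j\omega)\psi$.

For $|\omega|\le N$, every linear factor of $\pi_N(j\omega)$ has modulus at most $2N+2$, and the factors in (25) are among them. Using $k!\ge(k/e)^k$ and $k\ge2e^2r(N+1)$, we obtain for $|\omega|\le N$

$$
\varrho(\omega)\lesssim k\frac{(2r(N+1))^k}{k!}\min\{1,|g(j\omega)|\}\lesssim e^{-rN}\min\{1,|g(j\omega)|\}.\tag{27}
$$

*Step 3: the filter.* Define the even function

$$
l(\omega)=(\kappa+2)\log|\omega|+\log^+\frac1{|g(j\omega)|}\quad(|\omega|\ge N),\qquad l(\omega)=0\quad(|\omega|<N).
$$

By (26), $\int l(t)t^{-2}dt\lesssim\rho_N$, where $\rho_N=(\log N)/N$. The outer function

$$
\varphi(s)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{s\,l(t)}{s^2+t^2}dt\Big)
$$

has $|\varphi(j\omega)|=e^{-l(\omega)}$ and $\|\varphi\|_\infty\le1$. The function $(s+1)^{\kappa+1}\varphi$ is outer with bounded boundary values, so it lies in $\mathcal H^\infty$. Moreover,

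$$
|1-\varphi(j\omega)|\lesssim\rho_N|\omega|.\tag{28}
$$

Indeed, for $|\omega|\le N/2$ the exponent is purely imaginary with modulus $\lesssim\rho_N|\omega|$. For larger $|\omega|$, use $|1-\varphi|\le2$.

*Step 4: the filtered response.* Let $1/N\le\varepsilon\le1$ and $\gamma_2=\gamma_*+2\varepsilon$. By Lemma 3, there is $T=T_0+GQ$ with $\|D_3+T\|_\infty\le\gamma_*+\varepsilon$. In particular $\|GQ\|_\infty\lesssim1$, so (13) gives

$$
|g(j\omega)|\,|(EQ)(j\omega)|\lesssim(1+|\omega|)^\kappa.\tag{29}
$$

Apply Lemma 4 to the supply $\gamma_2^2|w|^2-|z|^2$, with the filter of Step 3. Here $R=\gamma_2^2I-D_3^\top D_3\succ0$, $\Gamma=-D_3^\top$, and we may take $\delta=\varepsilon\gamma_2$. Relations (18) give

$$
\|D_3+T\Theta\|_\infty\le\gamma_2,\qquad\|\Theta_0\|_\infty^2\le\gamma_2/\varepsilon,
$$

$$
|I-\Theta|\le|1-\varphi|\Big(1+\frac{|D_3|(\gamma_2+|D_3|)}{\gamma_2^2-|D_3|^2}\Big)=|1-\varphi|\frac{\gamma_2}{\gamma_2-|D_3|}.
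$$

Since $(s+1)EQ\Theta\in\mathcal H^\infty$, the function $\Psi=\Psi_0D_1+\Psi_1EQ\Theta$ is a response with $s\Psi\in\mathcal H^\infty$. Because $GE=G$, it satisfies (24). By (28),

$$
\|D_3+\mathcal C\Psi\|_\infty\le\gamma_2+c_3\rho_N\frac{\gamma_2}{\gamma_2-|D_3|},\tag{30}
$$

with $c_3$ independent of $N$ and $\varepsilon$.

In general $\gamma_2-|D_3|\ge2\varepsilon$, and we take $\varepsilon=c_4\sqrt{\rho_N}$. If $|D_3|<\gamma_*$ or $D_3=0$, the ratio in (30) is bounded, and we take $\varepsilon=c_4\rho_N$. For a large fixed $c_4$ and all large $N$, the last term of (30) is then at most $\varepsilon$.

Put $\gamma=\gamma_*+4\varepsilon$, so that $\|D_3+\mathcal C\Psi\|_\infty\le\gamma-\varepsilon$. The inequality

$$
\big((\gamma-\varepsilon)|w|+|\zeta|\big)^2\le\gamma(\gamma-\varepsilon)|w|^2+(\gamma/\varepsilon)|\zeta|^2
$$

gives (19) for $\mathsf s_\gamma$.

It remains to check (20).

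- For $|\omega|\le N$, (27) and (29) bound its left side by a constant times $e^{-rN}(1+\varepsilon^{-1/2}N^\kappa)$.
- For $|\omega|>N$, we use $\varrho\le1$, (29) and $|\varphi|\le|g|\,|\omega|^{-\kappa-2}$. They bound it by a constant times $N^{-1}+\varepsilon^{-1/2}N^{-2}$.

Both bounds are $O(1/N)$, whereas $N\varepsilon\to\infty$. Thus (20) holds for large $N$. Lemma 5 gives $\gamma(\mathcal F_N)\le\gamma_*+4\varepsilon$, and the result follows because $d$ is comparable to $N$. ■

### D. Proof of Theorem 3

*Step 1: the optimum.* For a stable closed loop, let $H$ and $T=\theta+G_0H$ be the transfer functions from $w$ to $u_1$ and $z_1$. The transfer function to $x$ is

$$
\frac{e^{-s}H+(1+\theta)/\sinh1}{s-1}.
$$

Given $H\in\mathcal H^\infty$, it is stable exactly when its numerator vanishes at $s=1$. Since $G_0(1)=e^{-1}\sinh1$, this means $T(1)=-1$. Theorem 1 then gives $\gamma_*\ge1$.

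Conversely, for $\epsilon>0$ the function $T=\theta-(1+\theta)(1+\epsilon)/(1+\epsilon s)$ has $T(1)=-1$ and $\|T\|_\infty=1+(1+\theta)\epsilon$. Also $H=(T-\theta)/G_0\in\mathcal H^\infty$. Taking $u_2(t)=u_1(t-1)$ makes $z_2=0$. Thus $\mathsf s_\gamma$ is attainable for every $\gamma>1$, and $\gamma_*=1$.

Now take a controller and a functional as in the theorem, with transfer functions $H$ and $T$. Then $1\le\|T\|_\infty\le\gamma$, and we may assume $\gamma\le2$. All constants below are absolute.

*Step 2: histories lie near a space of dimension $3d$.* Fix $y\in\mathbb R^3$. Take $w=0$ and continuous initial functions with $\phi(0)=0$, $\phi(-1)=y$ and $\|\phi\|\to0$. By continuity, the dissipation inequality holds at the initial time. There $\eta_\phi\to0$ and its derivative stays bounded, so the limit is $y^\top W(-1)y\ge|C_2y|^2/\gamma$. Since $W$ is nondecreasing,

$$
W(\tau)\succeq C_2^\top C_2/\gamma\qquad(-1\le\tau\le0).\tag{31}
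$$

By density, $V$ extends to a nonnegative form $V(\phi^0,\phi)$ on $\mathbb R^3\times\mathcal L^2$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ is the $W$-orthogonal projection onto the span of the $3d$ columns of $W^{-1}(\mathsf f^\top\otimes I_3)$. Then $\int\mathsf f\otimes\phi_2\,d\tau=0$, and (31) gives

$$
V(\phi^0,\phi)=V(\phi^0,\phi_1)+\int_{-1}^0\phi_2^\top W\phi_2\,d\tau\ge\|C_2\phi_2\|^2/\gamma.
$$

The matrix $C_2$ selects the $u_1$-component. Also $V(\chi_t)\le\gamma\|w\|^2$ for solutions starting from rest. Hence there is a space $\mathcal U\subset\mathcal L^2[-1,0]$, of dimension at most $3d$, such that for all $t$ and $w$

$$
\operatorname{dist}(u_1(t+\cdot),\mathcal U)\le\gamma\|w\|.
$$

Extend $\psi\in\mathcal L^2[-1,0]$ by zero, and let $\widehat\psi$ be its Fourier transform. By time invariance, duality and Plancherel's theorem,

$$
\mathcal Q(\psi):=\frac1{2\pi}\int_{\mathbb R}|H(j\omega)|^2|\widehat\psi(\omega)|^2d\omega\le4\|\psi\|^2\qquad(\psi\perp\mathcal U).\tag{32}
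$$

*Step 3: a determinant estimate.* Let $k=12d$. Let $\psi_*(t)=\sqrt2\sin\pi t$ on $[0,1]$, extended by zero. The functions

$$
\psi_i(\tau)=\sqrt k\,\psi_*(k(\tau+1)-i),\qquad 0\le i<k,
$$

are orthonormal. Let $\Xi$ be the matrix of $\mathcal Q$ on their span.

By (32), at most $3d$ eigenvalues of $\Xi$ exceed $4$. We have $|H|=|T-\theta|/|G_0|=O(1+|\omega|)$, and $\|\psi'\|=\pi k\|\psi\|$ on the span. So all eigenvalues are $O(k^2)$, and

$$
\frac1k\log\det\Xi\le\frac12\log k+O(1).\tag{33}
$$

For a lower bound we use Szegő's classical argument for Toeplitz determinants. Let $\langle\cdot\rangle_k$ denote the average over $|\omega|\le\pi k$. For a unit eigenvector $(c_i)$ of $\Xi$, with eigenvalue $\lambda$, put $\mathsf c(t)=\sum_ic_ie^{-jit}$. Since $\widehat\psi_*$ has no zero in $[-\pi,\pi]$, there is $c_5>0$ such that

$$
\lambda\ge\frac{c_5}{2\pi}\int_{-\pi}^\pi|H(jkt)|^2|\mathsf c(t)|^2dt.
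$$

Apply Jensen's inequality with the probability measure $|\mathsf c(t)|^2dt/2\pi$, and sum over an orthonormal eigenbasis. The functions $|\mathsf c(t)|^2$ sum to $k$, so

$$
\frac1k\log\det\Xi\ge\langle\log|H|^2\rangle_k+\log c_5.
$$

With (33), this gives $\langle\log|H|\rangle_k\le\frac14\log k+O(1)$. Since $|G_0(j\omega)|\le2/|\omega|$,

$$
\langle\log|T-\theta|\rangle_k\le-\tfrac34\log k+O(1).\tag{34}
$$

*Step 4: interpolation.* For any nonzero scalar $\mathsf b\in\mathcal H^\infty$ with $\|\mathsf b\|_\infty\le1$, the Poisson–Jensen inequality gives

$$
-\log|\mathsf b(1)|\ge\frac1\pi\int_{\mathbb R}\frac{-\log|\mathsf b(j\omega)|}{1+\omega^2}d\omega\ge\frac{2k}{1+\pi^2k^2}\langle-\log|\mathsf b|\rangle_k.\tag{35}
$$

If $\theta=0$, take $\mathsf b=T/\gamma$. Then (34) and (35) give $\gamma-1\ge\log\gamma\ge c\log k/k$ for large $k$.

If $\theta=1$, put $\gamma'=\max\{\gamma,1+k^{-1/2}\}$ and take

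$$
\mathsf b=\frac{\gamma'(T-1)}{\gamma'^2-T}.
$$

This is a disc automorphism applied to $T/\gamma'$, so $\|\mathsf b\|_\infty\le1$. Also $|\mathsf b|\le|T-1|/(\gamma'-1)\le\sqrt k\,|T-1|$. By (34), $\langle-\log|\mathsf b|\rangle_k\ge\frac14\log k-O(1)$. On the other hand, $T(1)=-1$ gives

$$
-\log|\mathsf b(1)|=\log\frac{\gamma'^2+1}{2\gamma'}\le\frac{(\gamma'-1)^2}{2}.
$$

Thus (35) yields $(\gamma'-1)^2\ge c\log k/k$ for large $k$. This eventually exceeds $1/k$, which forces $\gamma'=\gamma$. Since $k=12d$, both bounds follow. ■
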